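\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Pc}{\mathbf{P_c}}
\newcommand{\PP}{\mathbf{P}}

\begin{document}
\title{Rumor Source Detection among Suspects:\\ A Short Proof and a Product Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rumor starts at one of $k$ equally likely suspects in a regular tree of degree $\delta$ and spreads by the susceptible-infected (SI) model. How often can its source be recovered from the first $n$ infected nodes? Dong, Zhang and Tan determined the success probability $\Pc(n)$ of the maximum {\it a posteriori} (MAP) estimator for connected suspects, and showed that connected suspects are the worst case. We give a short proof of both results. Each additional suspect contributes at least the total variation distance between the snapshots produced by two adjacent sources, and that distance is a telescoping sum. This gives
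\[
\Pc(n)\ \ge\ \frac1k+\frac{k-1}{k}\prod_{i=1}^{\lfloor n/2\rfloor}\left(1-\frac{1}{i\,(2+(2i-1)(\delta-2))}\right)
\]
for every $\delta\ge2$ and every $n$, with equality for connected suspects. The known formulas, limits and monotonicity properties are read off from the product, without any urn limit theorem. We also recover the results for two suspects and for the case where every node is a suspect.
\end{abstract}

\section{Introduction}

An investigator who traces a rumor or an epidemic to its origin often starts with a list of candidates. The value of such a list depends on its length and on where the candidates sit in the network, since nearby sources produce similar outbreaks.

Dong, Zhang and Tan \cite{DZT} made this precise for the SI model on regular trees. Their central result gives the detection probability for $k$ connected suspects and shows that no other set of $k$ suspects has a smaller one \cite[Theorems 3 and 5]{DZT}. In this paper we derive that result from one inequality and one telescoping sum. We then deduce their other two theorems and their two corollaries.

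\subsection{Related Works}

Shah and Zaman \cite{SZ11} introduced the problem without a suspect list. They observed that all infection orders on a regular tree are equally likely, found the likelihood ratio of adjacent nodes, and described the most likely source by its branch sizes. In \cite{SZ16} they computed the limiting detection probability using P\'olya urns and branching processes. Fuchs and Yu \cite{FY} obtained limits of this kind, in terms of Gamma functions, by counting increasing trees. Later work treats confidence sets \cite{KL}, the distance from the estimate to the source \cite{MU}, and centroids of increasing trees \cite{DW}; see \cite{TY} for a survey. Explicit formulas for a related quantity, the probability that a P\'olya urn reaches a tie, appear in \cite{ABK,W}.

For suspect sets we know of no simpler proof than the original one \cite{DZT}. It fixes the true source, uses local rumor centers to decide when the estimator succeeds, ties or fails, and counts the directions in which a rival suspect lies. This reduces the problem to a tail probability of an urn. The cases $\delta=2$ and $\delta=3$ are summed separately. For $\delta>3$ the tail is left to an algorithm, and its limit is taken from the urn limit theorem. Monotonicity in $n$ and $\delta$ takes a further recurrence and two nested inductions.

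Several of our ingredients are known. Proposition \ref{p:edge} restates the ratio rule of \cite{SZ11}, the urn marginal used in \cite{DZT}, and a path property that appears in similar forms in \cite[proof of Theorem 4-iv]{DZT} and \cite[Lemma 6]{KL}. We prove all three by one count of infection orders on the two sides of an edge, a standard device (see, e.g., \cite{CSY}). Adding one suspect at a time along a tree is modeled on Hunter's bound for the probability of a union \cite{H}, although our inequality runs in the opposite direction.

\subsection{Our Contributions}

1) We compute the Bayes success probability without determining which suspect the estimator selects. A single pointwise inequality, \eqref{e:step}, gives the formula for connected suspects and the worst-case statement together. Local rumor centers, tie cases and the count of rival directions are not needed.

2) In place of an urn tail, this approach produces a difference of two distributions, whose sum telescopes. The resulting product is valid for all $\delta$ and $n$, and we have not found it in the literature. It replaces the separate summations, the urn limit theorem, Algorithms 1 and 2, and the monotonicity inductions of \cite{DZT}.

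3) We obtain Theorems 2--5 and Corollaries 10--11 of \cite{DZT} in full. One formula, for two suspects on a line, needs a correction (Remark 2).

No result on rumor centrality or urns is assumed. The limits use three classical properties of the Gamma function, stated in Section III-B.

\subsection{Organization}

Section II sets up the model and compares adjacent sources. Section III states and proves the theorems. Section IV treats monotonicity, and Section V concludes.

\section{Rumor Spreading Model and Rumor Source Estimator}

Throughout, $n\ge1$, $\epsilon=\delta-2$, $m=\lfloor n/2\rfloor$ and $x^+=\max\{x,0\}$. Empty products equal $1$, and $\binom Nj=0$ unless $0\le j\le N$.

\subsection{Rumor Spreading Model}

Let $G=(V,E)$ be the infinite regular tree of degree $\delta\ge2$. The rumor starts at one node and crosses edges after independent exponential delays of rate $1$. We observe the set $G_n$ of the first $n$ infected nodes. Write $\PP_v$ for the law of the process with source $v$.

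By memorylessness, each new infected node is uniform among the uninfected neighbors of the infected set. A connected set of $t$ nodes has $\delta t-2(t-1)=2+t\epsilon$ such neighbors. Call a sequence of distinct nodes a {\it history} if every node after the first is adjacent to an earlier one. Under $\PP_v$, all histories of length $n$ that start at $v$ therefore have the same probability,
\begin{equation}
w_n=\prod_{t=1}^{n-1}\frac1{2+t\epsilon}.
\end{equation}

\subsection{Rumor Source Estimator}

For a set $T$ of $n$ nodes, let $L_v(T)=\PP_v(G_n=T)$. Each $L_v$ has finite support and sums to $1$. We often omit the argument $T$.

The source is uniform on a known set $S$ of $k$ suspects. The MAP estimator chooses $s\in S$ to maximize $L_s(G_n)$, breaking ties uniformly. It is correct with probability
\begin{equation}\label{e:map}
\Pc(n)=\frac1k\sum_T\max_{s\in S}L_s(T).
\end{equation}
When $S=V$ we follow \cite{DZT}: the estimator maximizes the likelihood over $V$, and $\Pc(n)$ is its success probability for a fixed source.

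\subsection{Two Adjacent Sources}

Deleting an edge $uv$ splits $G$ into a $u$-side and a $v$-side. Let $X_{uv}$ be the number of nodes of $G_n$ on the $v$-side, and put
\begin{equation}
h_a=\prod_{t=0}^{a-1}(1+t\epsilon).
\end{equation}

\begin{proposition}\label{p:edge}
Let $uv$ be an edge, and let $a+b=n$ with $a,b\ge0$.\\
i) If $T$ has $a$ nodes on the $u$-side and $b$ on the $v$-side, then $L_u(T)=a\rho$ and $L_v(T)=b\rho$ for some $\rho\ge0$.\\
ii) We have
\[
\PP_u(X_{uv}=b)=w_n\binom{n-1}{b}h_ah_b,\qquad
\PP_v(X_{uv}=b)=w_n\binom{n-1}{b-1}h_ah_b .
\]
iii) If a node $y$ lies on the path from $x$ to $z$, then $L_y(T)\ge\min\{L_x(T),L_z(T)\}$ for every $T$.
\end{proposition}

\begin{proof}
Call a history a {\it $u$-history} if it is empty, or starts at $u$ and stays on the $u$-side. Define $v$-histories likewise. A $u$-history of length $t$ has $1+t\epsilon$ one-step extensions, so there are $h_a$ of length $a$.

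Since $uv$ is the only edge between the sides, the histories starting at $u$ or $v$ are exactly the interleavings of a $u$-history with a $v$-history. For a pair of lengths $a$ and $b$, the numbers of interleavings that start at $u$ and at $v$ are
\[
\binom{n-1}{b}=\frac an\binom nb
\qquad\text{and}\qquad
\binom{n-1}{b-1}=\frac bn\binom nb .
\]
Summing over the pairs whose nodes make up $T$ gives i). Summing over all $h_ah_b$ pairs gives ii).

For iii), walk from $x$ to $z$. The number of nodes of $T$ beyond the current edge never increases. By i), the likelihood is nondecreasing while this number is at least $n/2$, and nonincreasing afterwards. Its minimum is thus attained at an endpoint.
\end{proof}

\section{Detection Probability in Regular Trees: Analytical Results}

\subsection{Main Results}

Define
\begin{equation}\label{e:Delta}
\Delta_n=\prod_{i=1}^{m}\frac{(2i-1)(1+i\epsilon)}{i\,(2+(2i-1)\epsilon)}
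=\prod_{i=1}^{m}\left(1-\frac1{i\,(2+(2i-1)\epsilon)}\right).
\end{equation}
For $\delta\ge3$ let
\[
J_\delta=I_{1/2}\left(\frac1{\delta-2},\frac{\delta-1}{\delta-2}\right),
\]
where $I_x(\alpha,\beta)$ is the distribution function of the Beta$(\alpha,\beta)$ law.

\medskip
(1) The case of finitely many suspects

\begin{theorem}[Main theorem]\label{t:main}
For every set $S$ of $k$ suspects,
\begin{equation}\label{e:main}
\Pc(n)\ge\frac{1+(k-1)\Delta_n}{k}.
\end{equation}
Equality holds if $S$ is connected, and for $n\ge2$ only then. In particular, the following values are exact for connected $S$ and are lower bounds for every $S$.\\
i) When $\delta=2$,
\[
\Pc(n)=\frac1k\left(1+\frac{k-1}{2^{n-1}}\binom{n-1}{\lfloor (n-1)/2\rfloor}\right)=\frac1k+\mathcal O(1/\sqrt n).
\]
ii) When $\delta=3$,
\[
\Pc(n)=\frac{k+1}{2k}+\frac{k-1}{k}\,\frac1{4\lfloor n/2\rfloor+2}.
\]
iii) When $\delta\ge3$,
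\[
\lim_{n\to\infty}\Pc(n)=1-\frac{2k-2}{k}(1-J_\delta).
\]
This value tends to $1$ as $\delta\to\infty$, and to $2J_\delta-1$ as $k\to\infty$.
\end{theorem}

\emph{Remark 1:} Theorem \ref{t:main} contains Theorems 3 and 5 of \cite{DZT}. The limit of $\Pc(n)$ also exists for disconnected $S$, by Corollary \ref{c:mono}-i. The next two theorems correspond to Theorems 2 and 4 of \cite{DZT}.

\medskip
(2) The case where every node is a suspect

\begin{theorem}\label{t:all}
If $S=V$, then $\Pc(n)=1-\frac\delta2(1-\Delta_n)$. In particular:\\
i) When $\delta=2$, $\Pc(n)=2^{1-n}\binom{n-1}{\lfloor (n-1)/2\rfloor}=\mathcal O(1/\sqrt n)$.\\
ii) When $\delta=3$, $\Pc(n)=\frac14+\frac34\,\frac{1}{2\lfloor n/2\rfloor+1}$.\\
iii) When $\delta\ge3$, $\lim_{n\to\infty}\Pc(n)=1-\delta(1-J_\delta)$, which tends to $1-\ln2$ as $\delta\to\infty$.
\end{theorem}

(3) The case of two suspects

\begin{theorem}\label{t:two}
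Let $S$ consist of two nodes at distance $d$. Then $\Pc(n)$ is given by the finite sum \eqref{e:twoexact} below. Moreover:\\
i) When $\delta=2$, with $r=\lfloor(n+d-1)/2\rfloor$,
\begin{equation}\label{e:line}
\Pc(n)=\frac12+\frac1{2^n}\sum_{z=r-d+1}^{r}\binom{n-1}{z}.
\end{equation}
ii) When $\delta=3$, $\lim_{n\to\infty}\Pc(n)$ equals $3/4$ for $d=1$ and $2\ln2-\frac12\approx0.886$ for $d=2$.\\
iii) When $\delta\ge3$ and $d=1$, $\lim_{n\to\infty}\Pc(n)=J_\delta$, which tends to $1$ as $\delta\to\infty$.\\
iv) For every $\delta$, $\Pc(n)$ increases strictly with $d$ for $1\le d\le n$, and equals $1$ for $d\ge n$.
\end{theorem}

\emph{Remark 2:} The expression printed as $\Pc(n)$ in \cite[Theorem 4-i]{DZT} is derived there as the error probability. For even $n-d$ its complement is \eqref{e:line}. For odd $n-d$ its summation range also has an extra index at each end. For example, at $n=2$, $d=1$ it evaluates to $0$, whereas $\Pc(2)=3/4$.

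\subsection{The Total Variation Distance across an Edge}

\begin{lemma}\label{l:tv}
For every edge $uv$, $\sum_T(L_u-L_v)^+=\Delta_n$.
\end{lemma}

\begin{proof}
Write $a=n-b$. By Proposition \ref{p:edge}-i and ii, the sum equals
\[
w_n\sum_{b=0}^{m}\left[\binom{n-1}{b}-\binom{n-1}{b-1}\right]h_ah_b .
\]
Put $F_b=\binom{n-1}{b}h_{n-b}h_{b+1}$, so that $F_{-1}=0$. Then
\[
F_b-F_{b-1}=\left[\binom{n-1}{b}(1+b\epsilon)-\binom{n-1}{b-1}(1+a\epsilon)\right]h_ah_b .
\]
The multiples of $\epsilon$ in the bracket cancel, because $b\binom{n-1}{b}=a\binom{n-1}{b-1}$. Hence the sum telescopes to
\begin{equation}\label{e:closed}
w_nF_m=w_n\binom{n-1}{m}h_{n-m}h_{m+1}.
\end{equation}
For $n=2m+1$ this is $w_{2m+1}\binom{2m}{m}h_{m+1}^2$. For $n=2m$ it has the same value, since $w_{2m}h_m=2w_{2m+1}h_{m+1}$ and $2\binom{2m-1}{m}=\binom{2m}{m}$. We obtain \eqref{e:Delta} by substituting
\[
\binom{2m}{m}=\prod_{i=1}^m\frac{2(2i-1)}{i},\qquad
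h_{m+1}=\prod_{i=1}^m(1+i\epsilon),\qquad
w_{2m+1}=\prod_{i=1}^m\frac1{2(1+i\epsilon)(2+(2i-1)\epsilon)} .\qedhere
\]
\end{proof}

To match the product with the expressions in \cite{DZT}, we use the following facts \cite[Chap.~5]{NIST}, valid for $\alpha,\beta>0$ and fixed real $c$:
\begin{gather}
\Gamma(x+c)/\Gamma(x)\sim x^c\quad(x\to\infty),\label{e:g1}\\
\int_0^1y^{\alpha-1}(1-y)^{\beta-1}dy=\frac{\Gamma(\alpha)\Gamma(\beta)}{\Gamma(\alpha+\beta)},\label{e:g2}\\
\sqrt\pi\,\Gamma(2\alpha+1)=4^\alpha\,\Gamma(\alpha+\tfrac12)\Gamma(\alpha+1).\label{e:g3}
\end{gather}

\begin{lemma}\label{l:val}
i) When $\delta=2$, $\Delta_n=2^{1-n}\binom{n-1}{\lfloor(n-1)/2\rfloor}=\mathcal O(1/\sqrt n)$.\\
ii) When $\delta=3$, $\Delta_n=\frac12+\frac1{4m+2}$.\\
iii) When $\delta\ge3$, $\lim_{n\to\infty}\Delta_n=2J_\delta-1$, which tends to $1$ as $\delta\to\infty$.
\end{lemma}

\begin{proof}
For $\epsilon=0$, the formula is \eqref{e:closed}, and $\Delta_n=\prod_{i\le m}(1-\frac1{2i})\le\exp(-\sum_{i\le m}\frac1{2i})\le(m+1)^{-1/2}$. For $\epsilon=1$, the factors are $\frac{2i-1}{2i+1}\cdot\frac{i+1}{i}$, with product $\frac{m+1}{2m+1}$.

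For iii), let $\alpha=1/\epsilon$. By \eqref{e:g1},
\[
\Delta_n=\prod_{i=1}^m\frac{(i-\frac12)(i+\alpha)}{i\,(i+\alpha-\frac12)}
\ \longrightarrow\ \frac{\Gamma(\alpha+\frac12)}{\sqrt\pi\,\Gamma(\alpha+1)},
\]
and this limit tends to $1$ as $\alpha\to0$. Next, $2J_\delta-1$ is the Beta$(\alpha,\alpha+1)$ mass of $[0,\frac12]$ minus that of $[\frac12,1]$. Reflecting the second interval and using \eqref{e:g2} gives
\[
2J_\delta-1=\frac{\Gamma(2\alpha+1)}{\Gamma(\alpha)\Gamma(\alpha+1)}
\int_0^{1/2}\big(y(1-y)\big)^{\alpha-1}(1-2y)\,dy
=\frac{\Gamma(2\alpha+1)}{4^\alpha\,\Gamma(\alpha+1)^2},
\]
since the integrand is the derivative of $(y(1-y))^\alpha/\alpha$. The two values agree by \eqref{e:g3}.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}: Connected and General Suspects}

\begin{proof}
Root $G$ at a suspect $s_1$, and list the suspects $s_1,\dots,s_k$ by nondecreasing distance from $s_1$. Put $M_j=\max_{i\le j}L_{s_i}$. For $j\ge2$, let $p_j$ be the parent of $s_j$ in $G$; it need not be a suspect.

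No earlier suspect is a descendant of $s_j$, so the path from $s_j$ to any earlier suspect passes through $p_j$. Proposition \ref{p:edge}-iii gives $L_{p_j}\ge\min\{L_{s_j},M_{j-1}\}$. Therefore, at every $T$,
\begin{equation}\label{e:step}
M_j-M_{j-1}=(L_{s_j}-M_{j-1})^+\ \ge\ (L_{s_j}-L_{p_j})^+ .
\end{equation}
Sum over $T$ and over $2\le j\le k$. By \eqref{e:map} the left side becomes $k\Pc(n)-1$, and by Lemma \ref{l:tv} the right side becomes $(k-1)\Delta_n$. This is \eqref{e:main}.

If $S$ is connected, each $p_j$ is an earlier suspect. Then $L_{p_j}\le M_{j-1}$, so \eqref{e:step} is an equality.

If $S$ is disconnected, some $p_j$ is not a suspect. For $n\ge2$, let $T$ be an $n$-node path that starts with $p_j,s_j$ and continues away from the root. It contains no earlier suspect, so $M_{j-1}(T)=0$, while $L_{s_j}(T)$ and $L_{p_j}(T)$ are positive. Thus \eqref{e:step} is strict at $T$.

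Parts i)--iii) follow by substituting Lemma \ref{l:val} into \eqref{e:main}.
\end{proof}

\subsection{Proof of Theorem \ref{t:all}: Suspecting all Nodes}

\begin{proof}
The first step is the branch-size argument of \cite{SZ11,DZT}. Let $u$ be the source, so that $L_u(G_n)>0$. For a neighbor $v$ of $u$, Proposition \ref{p:edge}-i and iii give the following at $T=G_n$.
\begin{itemize}
\item If $X_{uv}<n/2$, then $L_v<L_u$, and hence $L_x<L_u$ for every $x$ on the $v$-side.
\item If $X_{uv}=n/2$, then $L_v=L_u$. All other nodes on the $v$-side have smaller likelihood, by the previous case applied at $v$.
\item If $X_{uv}>n/2$, then $L_v>L_u$.
\end{itemize}
The $\delta$ counts $X_{uv}$ sum to $n-1$, so at most one reaches $n/2$. Thus $1-\Pc(n)=\delta q$, where $q=\PP_u(X_{uv}>n/2)+\frac12\PP_u(X_{uv}=n/2)$. By the symmetry exchanging $u$ and $v$, and then by Proposition \ref{p:edge}-i and Lemma \ref{l:tv},
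\[
1-2q=\PP_u(X_{uv}<n/2)-\PP_v(X_{uv}<n/2)=\Delta_n .
\]
This proves the formula. Lemma \ref{l:val} now gives everything except the limit in $\delta$.

For that limit, write $1-\Delta_n=\sum_{j=0}^{m-1}(\Delta_{2j}-\Delta_{2j+2})$, where $\Delta_0=1$. By \eqref{e:Delta}, the $j$th term is $\Delta_{2j}/\big((j+1)(2+(2j+1)\epsilon)\big)$. Multiplying by $\delta$ cancels the factor $2+\epsilon$ in its denominator, and we get
\begin{equation}\label{e:series}
\delta(1-\Delta_n)=\sum_{j=0}^{m-1}\frac1{(j+1)(2j+1)}\prod_{i=1}^{j}\left(1+\frac1{i\,(2+(2i+1)\epsilon)}\right).
\end{equation}
Each factor in the product decreases to $1$ as $\epsilon\to\infty$. At $\epsilon=0$ the left side is at most $2$, so the infinite series converges there. By dominated convergence,
\[
\lim_{\delta\to\infty}\lim_{n\to\infty}\delta(1-\Delta_n)
=2\sum_{j\ge0}\left(\frac1{2j+1}-\frac1{2j+2}\right)=2\ln2 .\qedhere
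\]
\end{proof}

\subsection{Proof of Theorem \ref{t:two}: Two Suspects}

\begin{proof}
Let $v_0,\dots,v_d$ be the path between the suspects. By \eqref{e:map},
\begin{equation}\label{e:overlap}
\Pc(n)=1-\frac12\sum_T\min\{L_{v_0},L_{v_d}\}.
\end{equation}

(1) The exact value. Let $Z_i=X_{v_{i-1}v_i}$. Only snapshots containing both suspects contribute to \eqref{e:overlap}. For these, $(Z_1,\dots,Z_d)$ takes a value $z$ with $n>z_1>\dots>z_d\ge1$. Put $y_i=z_i-z_{i+1}-1$. Under $\PP_{v_0}$, this value has probability
\[
p(z)=w_n\binom{n-1}{z_1}h_{n-z_1}h_{z_d}\prod_{i=1}^{d-1}\binom{z_i-1}{z_{i+1}}\epsilon^{y_i}y_i! ,
\]
with $0^0=1$. To see this, split the history at $v_0v_1$ as in Proposition \ref{p:edge}. For $1\le i<d$, the part beyond $v_{i-1}v_i$ starts with $v_i$. It then interleaves the part beyond $v_iv_{i+1}$ with a sequence of $y_i$ nodes in the $\epsilon$ remaining branches at $v_i$. There are $\epsilon\cdot2\epsilon\cdots y_i\epsilon$ such sequences, which gives $p(z)$. Applying Proposition \ref{p:edge}-i along the path, we obtain
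\begin{equation}\label{e:twoexact}
\Pc(n)=1-\frac12\sum_{n>z_1>\dots>z_d\ge1}p(z)\min\left\{1,\ \prod_{i=1}^d\frac{z_i}{n-z_i}\right\},
\end{equation}
where the product is the ratio $L_{v_d}/L_{v_0}$.

(2) The line. Place the suspects at $0$ and $d$ in $\mathbb Z$. The $n$-node interval with right endpoint $z$ has likelihoods $2^{1-n}\binom{n-1}{z}$ and $2^{1-n}\binom{n-1}{z-d}$. Binomial coefficients are symmetric and unimodal, so the first is a maximum of the two for $z\le r$, and the second for $z>r$. By \eqref{e:map},
\[
\Pc(n)=2^{-n}\left[\sum_{z\le r}\binom{n-1}{z}+\sum_{z>r-d}\binom{n-1}{z}\right],
\]
which is \eqref{e:line}.

(3) The limits. The claims for $d=1$ are Theorem \ref{t:main} with $k=2$. For $\delta=3$ and $d=2$ we have $h_a=a!$ and $w_n=2/(n+1)!$, so $p(z)=\frac{2(n-z_1)}{n(n+1)z_1}$. By symmetry we may take $v_0$ as the source. The likelihood ratio exceeds $1$ exactly when $z_1+z_2>n$, and equals $1$ exactly when $z_1+z_2=n$. Both require $z_1>n/2$. For each such $z_1$, there are $2z_1-n-1$ values of $z_2$ of the first kind and one of the second. Hence
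\[
1-\Pc(n)=\sum_{n/2<z_1<n}\frac{2(n-z_1)(2z_1-n-\frac12)}{n(n+1)z_1}
\ \longrightarrow\ \int_{1/2}^1\frac{2(1-y)(2y-1)}{y}\,dy=\frac32-2\ln2 .
\]

(4) Dependence on the distance. Extend the path by a node $v_{d+1}$. Proposition \ref{p:edge}-iii gives
\[
\min\{L_{v_0},L_{v_d}\}\ge\min\{L_{v_0},L_{v_{d+1}}\}.
\]
If $d<n$, this is strict at any $n$-node path that contains $v_0$ and ends at $v_d$. If $d\ge n$, both sides vanish. Part iv) now follows from \eqref{e:overlap}.
\end{proof}

\section{Detection Probability in Regular Trees: Monotonicity}

The following statement contains Corollaries 10 and 11 of \cite{DZT}.

\begin{corollary}\label{c:mono}
i) For every finite $S$, and for $S=V$, $\Pc(n)$ is nonincreasing in $n$.\\
ii) For connected $S$ of a given size, and for $S=V$, $\Pc(n)$ is nondecreasing in $\delta$.
\end{corollary}

\begin{proof}
Each factor in \eqref{e:Delta} lies in $(0,1)$ and increases with $\delta$. This proves both claims for finite connected $S$, and i) for $S=V$. Claim ii) for $S=V$ follows termwise from \eqref{e:series}.

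For an arbitrary finite $S$, note that $G_{n+1}$ is obtained from $G_n$ by a transition kernel $K$ that does not depend on the source. Hence
\[
\max_{s\in S}\PP_s(G_{n+1}=T')\le\sum_TK(T,T')\max_{s\in S}L_s(T).
\]
Summing over $T'$ and using \eqref{e:map} gives $\Pc(n+1)\le\Pc(n)$.
\end{proof}

\emph{Remark 3:} For $\delta\ge3$ we have $\Delta_n>1/2$, by Lemma \ref{l:val}-ii and monotonicity in $\delta$. Thus $\Pc(n)\ge(k+1)/(2k)$ for every $n$ and every set of $k$ suspects. This exceeds $1/2$ for all $k$, and equals $3/4$ for two suspects.

\section{Conclusion}

On a regular tree, detection among suspects is governed by the total variation distance $\Delta_n$ between two adjacent sources. Taken in order of distance from the first, each further suspect adds at least $\Delta_n$ to $k\Pc(n)$, and exactly $\Delta_n$ when the suspects are connected. Since $\Delta_n$ is an explicit product, one calculation covers every degree and both the finite and the asymptotic regimes.

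\end{document}
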